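# Minimax treatment of a tumor with unknown Gompertz growth rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the stationary Gompertz reaction–diffusion model with Neumann conditions, in which a treatment $m(x)$ of total dose $M$ acts on a tumor with growth rate $s(x)$. We ask which treatment minimizes the worst-case total population when only $S=\int s$ is known. If $s$ varies between two fixed bounds on either side of its mean, the value for a known homogeneous tissue can be guaranteed if and only if $M\le S$. If $s$ varies among all bounded positive profiles and the dimension is at least two, we solve the problem for every smooth bounded domain, diffusion rate and dose. The uniform treatment is the only optimal one, and it guarantees the fraction $e^{-M/S}$ of the carrying capacity for $M\le S$, but only $S/(eM)$ for $M\ge S$. In the same setting, knowing the averages of $s$ on finitely many cells never restores the exponential decay, and large doses should follow the square root of these averages. On the unit interval the uniform treatment is not optimal for large $M$, and we find the sharp asymptotics of the optimal value, which is of order $M^{-1/2}e^{-2\sqrt{dM}/S}$, where $d$ is the diffusion rate.

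## 1 Introduction

A spatial treatment plan depends on how fast the tumor proliferates at each point, and this is at best known through averages. We study the effect of this uncertainty in the model of Bulai, Gladiali and Pellacci [3],

$$
\begin{cases}
-d\Delta u=s(x)\,u\ln\dfrac Ku-m(x)\,u,\quad u>0&\text{in }\Omega,\\
\partial_\nu u=0&\text{on }\partial\Omega .
\end{cases}\tag{1.1}
$$

Here $\Omega\subset\mathbb R^n$ is a bounded connected open set of class $C^2$, $d>0$ is the diffusion rate, $s$ is the growth rate and $m$ is the treatment. Since $u$ is proportional to the carrying capacity $K$, we take $K=1$. For $M,S>0$ let

$$
\mathcal M_M:=\Big\{m\in L^\infty(\Omega): m\ge0,\ \int_\Omega m=M\Big\},\qquad
\mathcal S_S:=\Big\{s\in L^\infty(\Omega): \operatorname{ess\,inf}s>0,\ \int_\Omega s=S\Big\},
$$

and set

$$
\mu:=\frac M{|\Omega|},\qquad \sigma:=\frac S{|\Omega|},\qquad \alpha:=\frac MS .
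$$

For $m\in\mathcal M_M$ and $s\in\mathcal S_S$, problem (1.1) has a unique solution, and $0<\inf u\le u\le1$ [3, Proposition 2.1]. The total population is $J(m,s):=\int_\Omega u$.

If $s$ is known, one can choose $m=\alpha s$, which gives $u\equiv e^{-\alpha}$. By [3, Theorem 5.2] this is optimal when $s$ is constant. Hence

$$
\max_{s\in\mathcal S_S}\ \inf_{m\in\mathcal M_M}J(m,s)=|\Omega|e^{-M/S},\tag{1.2}
$$

so a known tumor can always be reduced exponentially in the dose. Our question is what happens when the two operations are exchanged. *Which treatment is best, and what does it guarantee, if it must be chosen knowing only the total growth rate $S$?*

We begin with the pointwise constraints used in [3]. Given $\overline m\in L^\infty(\Omega)$ with $\overline m\ge\mu$, and constants $0<\underline s<\sigma<\overline s$, let

$$
\mathcal M:=\{m\in\mathcal M_M: m\le\overline m\},\qquad \mathcal S:=\{s\in\mathcal S_S:\underline s\le s\le\overline s\}.
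$$

**Theorem 1.1.** *Let $n\ge1$ and $d>0$. Then*

$$
\min_{m\in\mathcal M}\ \sup_{s\in\mathcal S}J(m,s)\ge|\Omega|e^{-M/S},
$$

*with equality if and only if $M\le S$. In that case $m\equiv\mu$ is the only minimizer.*

The threshold does not depend on the domain, the diffusion rate or the bounds. It is the dose at which the homogeneous state $e^{-\alpha}$ crosses the maximum point $1/e$ of $t\ln(1/t)$. Our main result gives the value on both sides of the threshold, when no bounds on $s$ are prescribed. Let

$$
\Psi(\alpha):=\begin{cases}e^{-\alpha}&\text{if }0<\alpha\le1,\\ 1/(e\alpha)&\text{if }\alpha\ge1.\end{cases}
$$

**Theorem 1.2.** *Let $n\ge2$ and $d,M,S>0$. For every $m\in\mathcal M_M$,*

$$
\sup_{s\in\mathcal S_S}J(m,s)\ge|\Omega|\,\Psi(M/S),
$$

*with equality if and only if $m\equiv\mu$.*

For instance, a guaranteed thousandfold reduction needs $M\approx368\,S$, against $M\approx 6.9\,S$ in (1.2). The worst tissues in our proof are highly concentrated. However, for $n\ge3$ and large $M$, growth rates not exceeding the mean dose $\mu$ already give the same asymptotic value (Proposition 3.3).

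One may expect better measurements to remove the loss. By a *partition* $\mathcal P$ we mean a finite family of disjoint nonempty open subsets of $\Omega$ that cover it up to a null set. Fix a true growth rate $s_0\in\mathcal S_S$, and let $s_{\mathcal P}$ be equal on each cell to the average of $s_0$ there. Set

$$
\mathcal S_{\mathcal P}:=\Big\{s\in\mathcal S_S:\int_Qs=\int_Qs_0\ \text{ for all }Q\in\mathcal P\Big\},\qquad
V_{\mathcal P}(M):=\inf_{m\in\mathcal M_M}\sup_{s\in\mathcal S_{\mathcal P}}J(m,s).
$$

The analysis rests on a relaxed growth law. For $t>0$ put

$$
f(t):=t\ln\frac1t,\qquad \hat f(t):=\max_{t'\ge t}f(t')=\begin{cases}1/e&\text{if }t\le1/e,\\ f(t)&\text{if }t\ge1/e.\end{cases}
$$

We write $\hat J(m,s):=\int_\Omega\hat u$, where $\hat u>0$ solves

$$
-d\Delta\hat u+m\hat u=s\,\hat f(\hat u)\ \text{ in }\Omega,\qquad\partial_\nu\hat u=0\ \text{ on }\partial\Omega.\tag{1.3}
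$$

**Theorem 1.3.** *Let $n\ge2$, $d>0$, and $I:=\int_\Omega\sqrt{s_{\mathcal P}}$.*

1. *For every $M>0$ one has $V_{\mathcal P}(M)\ge I^2/(eM+S)$, and $M\,V_{\mathcal P}(M)\to I^2/e$ as $M\to\infty$.*
2. *If $m_M\in\mathcal M_M$ satisfy $\sup_{\mathcal S_{\mathcal P}}J(m_M,\cdot)\le(1+o(1))V_{\mathcal P}(M)$ as $M\to\infty$, then $m_M/M\to\sqrt{s_{\mathcal P}}/I$ weakly as measures on $\overline\Omega$.*
3. *For fixed $M$, as the largest diameter of the cells tends to zero,*
$$
V_{\mathcal P}(M)\to\inf_{m\in\mathcal M_M}\hat J(m,s_0)\ \ge\ \frac{\big(\int_\Omega\sqrt{s_0}\big)^2}{eM+S}.
$$

Thus, for large doses, arbitrarily fine measurements are not equivalent to exact knowledge. The two limiting problems can be solved in terms of classical equations.

**Theorem 1.4.** *Let $n\ge1$, $d>0$, $s\in\mathcal S_S$ and $\overline s:=\|s\|_\infty$.*

1. *Let $z$ be the Neumann solution of the Liouville-type equation $-2d\Delta z+e^z=s$, and let $E:=\int_\Omega(d|\nabla z|^2-sz)$. If $M\ge S\big(\frac12+\ln(\overline s/\sigma)\big)$, the only minimizer of $J(\cdot,s)$ in $\mathcal M_M$ is*
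$$
m_*=d|\nabla z|^2+\frac{e^z-s}2+s\Big(\frac{M-E}S-z\Big),\qquad\text{and}\qquad J(m_*,s)=S\,e^{(E-M)/S}.
$$
2. *If $M\ge S\big(2\sqrt{\overline s/\sigma}-1\big)$, there is $\lambda>0$ such that the only minimizer of $\hat J(\cdot,s)$ in $\mathcal M_M$ is*
$$
\hat m_*=d|\nabla v|^2+\tfrac12\big(\lambda e^v+se^{-v-1}\big),
$$
*where $v$ is the Neumann solution of the sinh-Gordon-type equation $-2d\Delta v+\lambda e^v=se^{-v-1}$.*

For non-constant $s$ the minimization of $J(\cdot,s)$ is left open in [3], where it is shown that $\alpha s$ need not be optimal. The first conclusion solves this problem above an explicit dose, and it does so in $\mathcal M$ as well whenever $m_*\le\overline m$. In this range every additional dose should be distributed proportionally to $s$.

Theorem 1.2 fails in dimension one, where points have positive capacity.

**Theorem 1.5.** *Let $\Omega=(0,1)$ and fix $d,S>0$. As $M\to\infty$,*

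$$
\inf_{m\in\mathcal M_M}\sup_{s\in\mathcal S_S}J(m,s)\sim2\sqrt{\frac dM}\,\exp\Big(-\frac{2(\sqrt{dM}-d)}S\Big),
$$

*whereas the uniform treatment only gives*

$$
\sup_{s\in\mathcal S_S}J(\mu,s)\sim\sqrt{\frac dM}\,\exp\Big(-\frac{\sqrt{dM}}S\Big).
$$

The optimal rate is approached by moving an amount of about $\sqrt{dM}$ to each endpoint. This vanishing fraction of the dose doubles the exponent.

To our knowledge this minimax problem has not been considered before. For logistic growth, the study of the total population goes back to Lou [10], whose device of dividing the equation by $u$ we use throughout. Growth rates decoupled from the carrying capacity are studied in [5, 7, 12], always as given data. The fishing games of [11] are played between harvesters in a known environment. A contrast between $n=1$ and $n\ge2$ is known for the ratio of population to resources, which is bounded in the first case [1] and unbounded in the second [9]. Problem (1.3) is an effective equation in the spirit of Cioranescu and Murat [4] and of its nonlinear versions [6], and our construction borrows the idea of Hashin's coated spheres [8]. We prove directly what we need from these methods.

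Section 2 relates (1.1) to (1.3). Section 3 contains the proofs of Theorems 1.1 and 1.2. Theorems 1.3, 1.4 and 1.5 are proved in Sections 4, 5 and 6 respectively.

**Notation.**

- Integrals without a domain are taken over $\Omega$, and $\chi_\omega$ is the characteristic function of $\omega$.
- We fix a finite $q>\max\{n,2\}$. Solutions, sub-solutions and super-solutions belong to $W^{2,q}(\Omega)\subset C^1(\overline\Omega)$ and satisfy the Neumann condition.
- For $m\in\mathcal M_M$, $A:=-d\Delta+m$ with Neumann conditions. Its inverse is symmetric, order preserving, and compact from $L^q(\Omega)$ to $C(\overline\Omega)$.

## 2 The elliptic problem and its relaxation

For $F\in\{f,\hat f\}$, the function $h(t):=F(t)/t$ is $C^1$, convex and strictly decreasing. We first recall the comparison argument of Brezis and Oswald [2].

**Lemma 2.1.** *Let $u_1$ be a sub-solution and $u_2$ a super-solution of $Au=sF(u)$, both positive in $\overline\Omega$. Then $u_1\le u_2$.*

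*Proof.* Test the two inequalities with $(u_1^2-u_2^2)^+/u_1$ and $(u_1^2-u_2^2)^+/u_2$, and subtract. This gives

$$
d\int_{\{u_1>u_2\}}(u_1^2+u_2^2)\Big|\nabla\ln\frac{u_1}{u_2}\Big|^2\le\int s\,\big(h(u_1)-h(u_2)\big)(u_1^2-u_2^2)^+ .
$$

The right-hand side is negative unless $u_1\le u_2$. ∎

The solution $u$ of (1.1) is a sub-solution of (1.3), and $1$ is a super-solution. Hence (1.3) has a unique positive solution, and $u\le\hat u\le1$.

Let $u$ be the positive solution of $Au=sF(u)$. Testing with $1/u$, and with $\psi^2/u$ for a Lipschitz function $\psi$, we obtain

$$
M=d\int|\nabla\ln u|^2+\int s\,h(u),\tag{2.1}
$$

$$
\int s\,h(u)\,\psi^2\le\int\big(d|\nabla\psi|^2+m\psi^2\big).\tag{2.2}
$$

The next lemma is the only place where the proofs of Theorems 1.2 and 1.3 use $n\ge2$. By moving the growth rate of a small ball onto a shell, one can raise the density there by any prescribed amount.

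**Lemma 2.2.** *Let $n\ge2$, $B=B(x_0,R)$ and $\gamma,t,\delta>0$. There are a bounded function $\tau\ge0$ supported in $B$, with $\int_B\tau=\gamma|B|$, and $\zeta\in W^{2,q}(\mathbb R^n)$ vanishing outside $B$, such that $-d\Delta\zeta=(\tau-\gamma\chi_B)/e$ and*

$$
-C\gamma R^2\le\zeta\le t+\delta,\qquad \zeta\ge t-\delta-C\gamma R^2\ \text{ on }\operatorname{supp}\tau,\qquad\int_B|\zeta|\le C\gamma R^2|B|,
$$

*where $C=C(n,d)$.*

*Proof.* Let $\tau_r$ be the uniform measure of mass $\gamma|B|$ on $\partial B(x_0,r)$, with $0<r<R$. The solution of $-d\Delta\xi_r=\tau_r/e$ in $B$ that vanishes on $\partial B$ is

$$
\xi_r(x)=\frac{\gamma|B|}{ed}\int_{\max\{r,|x-x_0|\}}^R\frac{d\rho}{|\partial B(0,\rho)|}.
$$

Its maximum is attained on $\partial B(x_0,r)$. Since $n\ge2$, this maximum takes every value in $(0,\infty)$ as $r$ varies. Choose $r$ so that it equals $t$. Averaging $\tau_{r'}$ and $\xi_{r'}$ over $r'$ in a short interval around $r$, we get a bounded radial density $\tau$ whose potential $\xi$ satisfies $0\le\xi\le t+\delta$, and $\xi\ge t-\delta$ on $\operatorname{supp}\tau$.

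The potential of the constant density $\gamma$ is $\xi_0=\gamma(R^2-|x-x_0|^2)/(2ned)$. The functions $\xi$ and $\xi_0$ are radial and have the same flux through $\partial B$. So $\zeta:=\xi-\xi_0$ vanishes on $\partial B$ with its gradient, and we extend it by zero. Finally, Green's identity gives $\gamma\int_B\xi=\int_B\tau\xi_0$, which yields the $L^1$ bound. ∎

**Proposition 2.3.** *Let $n\ge2$, $m\in\mathcal M_M$, and let $\mathcal P$ be a partition. Then*

$$
\sup_{s\in\mathcal S_{\mathcal P}}J(m,s)=\sup_{s\in\mathcal S_{\mathcal P}}\hat J(m,s).
$$

*Proof.* Since $J\le\hat J$, it is enough to fix $s\in\mathcal S_{\mathcal P}$, with relaxed state $\hat u$, and to show that the left-hand side is at least $\int\hat u$. Below, $o(1)$ denotes quantities tending to zero uniformly in $x$ as $\delta\to0$.

**Step 1: construction.** Let $D:=\{x\in\Omega:\hat u<1/e\}$. By Vitali's theorem there are finitely many disjoint closed balls $B_i$, with centers $x_i$ and radii at most $\delta$, such that each lies in $D$ and in a single cell, and $|D\setminus\bigcup B_i|\le\delta$. Let $\gamma_i$ be the average of $s$ on $B_i$. Lemma 2.2 with $t=1/e-\hat u(x_i)$ gives $\tau_i$ and $\zeta_i$. Set

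$$
\zeta:=\sum_i\zeta_i,\qquad\tilde s:=\sum_i\tau_i+s\chi_{\Omega\setminus\bigcup B_i},\qquad g:=\frac1e\sum_i\tau_i+sf(\hat u)\chi_{\Omega\setminus D},\qquad W:=A^{-1}g .
$$

The function $\tilde s$ has the same cell integrals as $s$, so $s_\delta:=(1-\delta)\tilde s+\delta s$ belongs to $\mathcal S_{\mathcal P}$. Since $\hat f(\hat u)=1/e$ in $D$,

$$
A(\hat u+\zeta-W)=\frac1e\Big(s\chi_D-\sum_i\gamma_i\chi_{B_i}\Big)+m\zeta .
$$

The right-hand side is bounded in $L^\infty(\Omega)$ uniformly in $\delta$. It tends weakly to zero, by the choice of the $\gamma_i$ and because $\|\zeta\|_1\le C\delta^2$. By compactness of $A^{-1}$ we get $W=\hat u+\zeta+o(1)$. Using the uniform continuity of $\hat u$, we deduce that

$$
\hat u-o(1)\le W\le1+o(1)\ \text{ in }\Omega,\qquad W=\frac1e+o(1)\ \text{ on }\bigcup_i\operatorname{supp}\tau_i,\qquad W=\hat u+o(1)\ \text{ in }\Omega\setminus D .
$$

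In particular $g/\tilde s=f(W)+o(1)$ on $\{g>0\}$.

**Step 2: a sub-solution.** Fix $\theta\in(0,1)$. For small $\delta$ we have $W\ge\frac12\min\hat u$ and $\theta W\le1$, so $f(\theta W)\ge0$. On $\{g>0\}$,

$$
(1-\delta)f(\theta W)=\theta f(W)+\theta W\ln\frac1\theta+o(1)\ge\theta\,\frac g{\tilde s}
$$

for small $\delta$. Therefore $A(\theta W)=\theta g\le s_\delta f(\theta W)$ in all of $\Omega$. By Lemma 2.1,

$$
J(m,s_\delta)\ge\theta\int W\ge\theta\int\hat u-o(1).
$$

We conclude by letting $\delta\to0$ and then $\theta\to1$. ∎

Conversely, no concentration of the growth rate can produce more than the relaxed law.

**Proposition 2.4.** *Let $m\in\mathcal M_M$, and let $s_j,s_0\in\mathcal S_S$ with $s_j\to s_0$ weakly as measures on $\overline\Omega$. Then $\limsup_j J(m,s_j)\le\hat J(m,s_0)$.*

*Proof.* Let $\hat u$ be the relaxed state for $s_0$, and let $0<2\varepsilon<\min\hat u$. Set

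$$
g:=\hat f(\hat u-2\varepsilon),\qquad Z:=A^{-1}(s_0g),\qquad Z_j:=A^{-1}(s_jg).
$$

Since $\hat f$ is nonincreasing, $g\ge\hat f(\hat u)\ge0$ and $Z\ge\hat u$. We have $\int(Z_j-Z)\phi=\int(s_j-s_0)\,gA^{-1}\phi$, and the functions $gA^{-1}\phi$ with $|\phi|\le1$ form a relatively compact subset of $C(\overline\Omega)$. Hence $Z_j\to Z$ in $L^1(\Omega)$.

Let $y_j:=Z-Z_j-\varepsilon$ and $\omega_j:=\{y_j>0\}$, so that $|\omega_j|\to0$. We have $Ay_j\le C:=\|s_0g\|_\infty$. The function $(y_j-CA^{-1}\chi_{\omega_j})^+$ vanishes outside $\omega_j$, and testing with it gives $y_j\le CA^{-1}\chi_{\omega_j}$. This bound tends to zero uniformly. Thus $Z_j\ge\hat u-2\varepsilon$ for large $j$, and then

$$
AZ_j=s_jg\ge s_j\hat f(Z_j)\ge s_jf(Z_j).
$$

Lemma 2.1 yields $\limsup_j J(m,s_j)\le\int Z$, and $\int Z\to\int\hat u$ as $\varepsilon\to0$. ∎

## 3 Optimality of the uniform treatment

The first inequality in the next proposition is [3, Theorem 5.2].

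**Proposition 3.1.** *Let $n\ge1$.*

1. *For $m\in\mathcal M_M$ one has $J(m,\sigma)\ge|\Omega|e^{-\alpha}$ and $\hat J(m,\sigma)\ge|\Omega|\Psi(\alpha)$. Both inequalities are strict unless $m\equiv\mu$.*
2. *For $s\in\mathcal S_S$ one has $J(\mu,s)\le|\Omega|\Psi(\alpha)$.*

*Proof.* (1) Take $s\equiv\sigma$ in (2.1). Jensen's inequality gives

$$
M\ge d\int|\nabla\ln u|^2+S\,h\Big(\frac1{|\Omega|}\int u\Big).
$$

The function $h$ is decreasing, and $h^{-1}(\alpha)$ equals $e^{-\alpha}$ if $F=f$ and $\Psi(\alpha)$ if $F=\hat f$. The two bounds follow. Equality forces $u$, and hence $m$, to be constant.

(2) Integrating (1.1) gives $\mu J(\mu,s)=\int sf(u)$. If $\alpha\ge1$, it suffices to use $f\le1/e$.

Let $\alpha<1$ and $y:=\ln(1/u)\ge0$. The function $ye^{-y}$ is concave and increasing on $[0,1]$, and decreasing afterwards. So it lies below its tangent at $\alpha$:

$$
f(u)=ye^{-y}\le\alpha e^{-\alpha}+(1-\alpha)e^{-\alpha}(y-\alpha).
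$$

By (2.1), $\int s(y-\alpha)\le0$. Therefore $\mu J(\mu,s)\le S\alpha e^{-\alpha}=Me^{-\alpha}$. ∎

*Proof of Theorem 1.1.* For fixed $s$, the states associated with $m\in\mathcal M$ are bounded in $W^{2,q}(\Omega)$ and bounded away from zero. By uniqueness, $J(\cdot,s)$ is weak-$*$ continuous on the weak-$*$ compact set $\mathcal M$. Hence $\sup_{\mathcal S}J(\cdot,s)$ is lower semicontinuous and attains its minimum.

Since $\sigma\in\mathcal S$, Proposition 3.1 gives the inequality and all the assertions for $M\le S$. It also shows that $\sup_{\mathcal S}J(m,\cdot)>|\Omega|e^{-\alpha}$ whenever $m\not\equiv\mu$. It remains to find, for $\alpha>1$, some $s\in\mathcal S$ with $J(\mu,s)>|\Omega|e^{-\alpha}$.

Let $U:=e^{-\alpha}$, and take $\phi\in C_c^\infty(\Omega)$ with $\int\phi=0$ and $\int\phi^2=1$. For small $\varepsilon$, the function $u_\varepsilon:=U+\varepsilon\phi$ solves (1.1) with $m\equiv\mu$ and growth rate

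$$
s_\varepsilon:=\frac{\mu u_\varepsilon-d\Delta u_\varepsilon}{f(u_\varepsilon)},
$$

and $s_\varepsilon\to\sigma$ uniformly. Put $G(t):=t/f(t)$. Integrating by parts, and using $f'(U)=\alpha-1$, we find

$$
\int s_\varepsilon=\mu\int G(u_\varepsilon)-d\int\frac{f'(u_\varepsilon)}{f(u_\varepsilon)^2}|\nabla u_\varepsilon|^2
=S+\varepsilon^2\Big(\frac\mu2G''(U)-\frac{d(\alpha-1)}{f(U)^2}\int|\nabla\phi|^2\Big)+o(\varepsilon^2).
$$

Choose $\phi$ so oscillating that the bracket is negative. Then, for small $\varepsilon$, there is a constant $c_\varepsilon>0$ with $s:=s_\varepsilon+c_\varepsilon\in\mathcal S$. For this growth rate $u_\varepsilon$ is a sub-solution and not a solution. Lemma 2.1 gives $J(\mu,s)>\int u_\varepsilon=|\Omega|U$. ∎

*Proof of Theorem 1.2.* Apply Proposition 2.3 with $\mathcal P=\{\Omega\}$, and then Proposition 3.1(1). This gives

$$
\sup_{s\in\mathcal S_S}J(m,s)\ge\hat J(m,\sigma)\ge|\Omega|\Psi(\alpha),
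$$

and the last inequality is strict if $m\not\equiv\mu$. For $m\equiv\mu$ equality holds by Proposition 3.1(2). ∎

**Remark 3.2.** Let $n\ge2$, and let $\underline s\downarrow0$ and $\overline s\uparrow\infty$ in Theorem 1.1. Then the minimum values increase to $|\Omega|\Psi(\alpha)$, and the minimizers converge weak-$*$ to $\mu$. Indeed, the values have a limit $L\le|\Omega|\Psi(\alpha)$ by Proposition 3.1(2). Every weak-$*$ limit $m$ of minimizers satisfies $J(m,s)\le L$ for all $s\in\mathcal S_S$, so Theorem 1.2 applies. For fixed bounds and $M>S$ we do not identify the minimizer.

If $s\le\overline s$, the constant $e^{-\mu/\overline s}$ is a super-solution for the uniform treatment. So exponential decay returns once the mean dose is well above the peak growth rate. For $n\ge3$ it does not return before the mean dose reaches that rate.

**Proposition 3.3.** *Let $n\ge3$ and fix $d,S>0$. As $M\to\infty$,*

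$$
\inf_{m\in\mathcal M_M}\sup\{J(m,s):s\in\mathcal S_S,\ s\le\mu\}\sim\frac{|\Omega|S}{eM}.
$$

*Proof.* The upper bound is Proposition 3.1(2). For the lower bound, fix $\varepsilon\in(0,1)$ and define $r$ by $\mu r^n=(1-\varepsilon)S$, so that $r\to0$. The cubes of a grid of side $r$ that lie in $\Omega$ have total volume $|\Omega|-o(1)$. Hence, for any $m\in\mathcal M_M$, one of them, say $T$, satisfies $\int_Tm\le(1+o(1))\mu r^n$. Let $s\in\mathcal S_S$ be equal to $\mu$ on $T$ and constant elsewhere. Then $s\le\mu$ for large $M$.

Take a cut-off $0\le\psi\le1$ supported in $T$ and equal to $1$ on the concentric cube $T'$ of volume $(1-\varepsilon)r^n$. We can arrange that $\int|\nabla\psi|^2\le C_\varepsilon r^{n-2}=o(1)$. By (2.2),

$$
\mu\int_{T'}\ln\frac1u\le(1+o(1))\mu r^n .
$$

Jensen's inequality then gives

$$
J(m,s)\ge(1-\varepsilon)^2\,\frac S\mu\,\exp\Big(-\frac{1+o(1)}{1-\varepsilon}\Big),
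$$

uniformly in $m$. Since $\varepsilon$ is arbitrary, the claim follows. ∎

## 4 Partial knowledge of the growth rate

The function $\ln(1/t)-1/(et)$ decreases from $0$ to $-1/e$ on $[1/e,1]$. Therefore

$$
\frac1{et}-\frac1e\le\frac{\hat f(t)}t\le\frac1{et}\qquad\text{for }0<t\le1.\tag{4.1}
$$

For $m\in\mathcal M_M$ and $s\in\mathcal S_S$, (2.1), (4.1) and the Cauchy–Schwarz inequality give

$$
\int\frac s{\hat u}\le eM+S,\qquad\hat J(m,s)\ge\frac{\big(\int\sqrt s\big)^2}{eM+S}.\tag{4.2}
$$

*Proof of Theorem 1.3.* (1) Since $s_{\mathcal P}\in\mathcal S_{\mathcal P}$, the lower bound follows from Proposition 2.3 and (4.2).

For the upper bound, fix $\varepsilon>0$. Using cut-off functions in the cells, choose a smooth positive function $\phi$, constant near $\partial\Omega$, such that $\phi\le s_{\mathcal P}^{-1/2}$ a.e. and $\int1/\phi\le I+\varepsilon$. Then $\int s\phi\le I$ for every $s\in\mathcal S_{\mathcal P}$. Define

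$$
m:=\frac{\lambda+d\Delta\phi}\phi,\qquad\text{where}\quad\lambda\int\frac1\phi=M-d\int|\nabla\ln\phi|^2 .
$$

For large $M$ we have $m\in\mathcal M_M$ and $A\phi=\lambda$. Testing (1.1) with $\phi$ gives

$$
\lambda J(m,s)=\int sf(u)\phi\le\frac Ie\qquad\text{for all }s\in\mathcal S_{\mathcal P}.
$$

Hence $\limsup_{M\to\infty} MV_{\mathcal P}(M)\le I(I+\varepsilon)/e$.

(2) Let $\hat u=e^v$ be the relaxed state for $(m_M,s_{\mathcal P})$. By Proposition 2.3 and (1), $eM\int\hat u\le I^2+o(1)$. Set

$$
\rho:=\frac{s_{\mathcal P}}{eM\hat u},\qquad\rho_*:=\frac{\sqrt{s_{\mathcal P}}}I .
$$

By (4.2), $\int\rho\le1+o(1)$. Consequently

$$
\int\frac{(\rho-\rho_*)^2}\rho=\int\rho-2+\frac{eM}{I^2}\int\hat u\le o(1),
$$

and $\rho\to\rho_*$ in $L^1(\Omega)$ by the Cauchy–Schwarz inequality. By (1.3) and (4.1),

$$
\frac{m_M}M=\frac dM\big(\Delta v+|\nabla v|^2\big)+\rho+O(1/M).
$$

Integrating this identity gives $\int|\nabla v|^2=o(M)$. Testing it with $\psi\in C^1(\overline\Omega)$ then gives $\int\psi\,m_M/M\to\int\psi\rho_*$. Since all the measures involved are probabilities, this proves (2).

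(3) Every $\mathcal S_{\mathcal P}$ contains $s_0$, so $V_{\mathcal P}(M)\ge\inf_m\hat J(m,s_0)$ by Proposition 2.3. Suppose that the diameters of the cells of $\mathcal P_j$ tend to zero. Then any choice of $s_j\in\mathcal S_{\mathcal P_j}$ converges to $s_0$ weakly as measures. By Proposition 2.4, $\limsup_jV_{\mathcal P_j}(M)\le\hat J(m,s_0)$ for each $m\in\mathcal M_M$. The stated lower bound is (4.2). ∎

## 5 Explicit minimizers

*Proof of Theorem 1.4.* Let $H(v):=h(e^v)$. For $F=f$ we have $H(v)=-v$. For $F=\hat f$ we have $H(v)=e^{-v-1}$ if $v\le-1$, and $H(v)=-v$ otherwise. In both cases $H$ is convex and $C^1$. Hence, for $\lambda>0$, the functional

$$
\Phi_\lambda(v):=\int\big(d|\nabla v|^2+sH(v)+\lambda e^v\big)
$$

is strictly convex on $H^1(\Omega)\cap L^\infty(\Omega)$. Its Euler–Lagrange equation

$$
-2d\Delta v+sH'(v)+\lambda e^v=0,\qquad\partial_\nu v=0,
$$

has ordered constant sub- and super-solutions. So it has a solution $v_\lambda$, which is the only minimizer of $\Phi_\lambda$. Define

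$$
m_\lambda:=d\Delta v_\lambda+d|\nabla v_\lambda|^2+sH(v_\lambda)=d|\nabla v_\lambda|^2+\frac\lambda2e^{v_\lambda}+s\Big(H+\frac{H'}2\Big)(v_\lambda).\tag{5.1}
$$

This function is bounded. If $m_\lambda\in\mathcal M_M$, then its state is $e^{v_\lambda}$. For any $m\in\mathcal M_M$ with state $e^v$, identity (2.1) gives

$$
M+\lambda\int e^v=\Phi_\lambda(v)\ge\Phi_\lambda(v_\lambda)=M+\lambda\int e^{v_\lambda},
$$

with equality only if $v=v_\lambda$, that is, only if $m=m_\lambda$. It therefore suffices to find $\lambda$ with $m_\lambda\in\mathcal M_M$.

(1) Here $v_\lambda=z-\ln\lambda$, with $e^z\le\overline s$ and $\int e^z=S$. We have $\int m_\lambda=E+S\ln\lambda$, so we choose $\ln\lambda=(M-E)/S$. The inequality $\Phi_1(z)\le\Phi_1(\ln\sigma)$ reads $E\le-S\ln\sigma$. Together with the hypothesis on $M$, it gives

$$
\ln\lambda\ge\frac MS+\ln\sigma\ge\frac12+\ln\overline s .
$$

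Thus $v_\lambda\le-1/2$, and $m_\lambda\ge0$ by (5.1). The stated formulas follow, since $\int e^{v_\lambda}=S/\lambda$.

(2) For $\lambda\ge\lambda_0:=e\overline s$, the constant $-1$ is a super-solution, so $v_\lambda\le-1$. Then $v_\lambda$ solves the equation in the statement, and (5.1) is the stated formula. In particular $m_\lambda\ge\sqrt{\lambda s/e}>0$, and $\int m_\lambda\to\infty$ as $\lambda\to\infty$. By uniqueness and elliptic estimates, $\int m_\lambda$ is continuous in $\lambda$.

Integrating the equation gives $\lambda\int e^{v_\lambda}=\int se^{-v_\lambda-1}\ge S$. Comparing $v_{\lambda_0}$ with the constant $c\le-1$ defined by $e^{2c}=\sigma/(e\lambda_0)$, we obtain

$$
\int m_{\lambda_0}=\Phi_{\lambda_0}(v_{\lambda_0})-\lambda_0\int e^{v_{\lambda_0}}\le\Phi_{\lambda_0}(c)-S=S\big(2\sqrt{\overline s/\sigma}-1\big)\le M .
$$

Hence $\int m_\lambda=M$ for some $\lambda\ge\lambda_0$. ∎

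## 6 Proof of Theorem 1.5

Let $\Omega=(0,1)$, $N:=M/d$ and $\beta:=d/S$. For $m\in\mathcal M_M$, let $a$ and $b$ solve

$$
a'+a^2=\frac md,\quad a(0)=0,\qquad\qquad-b'+b^2=\frac md,\quad b(1)=0 .
$$

Up to the sign of $b$, these are the logarithmic derivatives of the positive solutions of $d\phi''=m\phi$ with a Neumann condition at one endpoint. They satisfy $0\le a,b\le N$, and

$$
\int a^2+a(1)=\int b^2+b(0)=N.\tag{6.1}
$$

For $y\in[0,1]$ define

$$
\kappa(y):=a(y)+b(y),\qquad
\psi_y(x):=\begin{cases}\exp\big(-\int_x^ya\big)&\text{if }x\le y,\\[1mm] \exp\big(-\int_y^xb\big)&\text{if }x\ge y,\end{cases}\qquad
\ell(y):=\int\psi_y .
$$

Then $0<\psi_y\le1$, and the Green function of $A$ is $\psi_y(x)/(d\kappa(y))$. In particular $w:=A^{-1}1$ equals $\ell/(d\kappa)$. We write $\Lambda(m):=\sup_{s\in\mathcal S_S}J(m,s)$.

**Lemma 6.1.**

1. *$\Lambda(m)\ge\ell(y)e^{-\beta\kappa(y)}$ for every $y\in[0,1]$.*
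2. *If $\kappa\ge\kappa_0\ge1/\beta$ on $[0,1]$, then $\Lambda(m)\le d\kappa_0\|w\|_\infty e^{-\beta\kappa_0}$.*

*Proof.* (1) Take $s_j\in\mathcal S_S$ converging weakly to $S\delta_y$. The states $u_j$ have second derivatives bounded in $L^1$, so a subsequence converges uniformly to some $u$. By (2.2),

$$
\int s_j\psi_y^2\ln\frac1{u_j}\le\int\big(d|\psi_y'|^2+m\psi_y^2\big)=d\kappa(y).
$$

Passing to the limit gives $u(y)\ge e^{-\beta\kappa(y)}$. Since $Au_j\ge0$, the maximum principle on each side of $y$ gives $u_j\ge u_j(y)\psi_y$. It remains to integrate and let $j\to\infty$.

(2) Let $s\in\mathcal S_S$ and $t:=\max u$. Green's formula gives $t\le\int sf(u)/(d\kappa_0)$. In particular $t\le1/(e\beta\kappa_0)\le1/e$. Since $f$ increases on $(0,1/e]$, the same formula gives $t\le f(t)/(\beta\kappa_0)$. This means that $t\le t_0:=e^{-\beta\kappa_0}\le1/e$. Therefore

$$
J(m,s)=\int w\,sf(u)\le\|w\|_\infty Sf(t_0)=d\kappa_0\|w\|_\infty e^{-\beta\kappa_0}.\qquad∎
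$$

*Proof of Theorem 1.5.*

**Step 1: the uniform treatment.** For $m\equiv M$ we have $w\equiv1/M$ and

$$
\kappa(y)=\sqrt N\big(\tanh(\sqrt Ny)+\tanh(\sqrt N(1-y))\big).
$$

This function is concave and symmetric, so its minimum is $\kappa_0=\kappa(0)=\sqrt N\tanh\sqrt N$. When $\kappa_0\ge1/\beta$, the two bounds of Lemma 6.1 coincide for $y=0$, and $\Lambda(\mu)=(\kappa_0/N)e^{-\beta\kappa_0}$. This proves the second assertion.

For the first one, let $k>0$ solve $k^2+2k=N$. Since $k=\sqrt N-1+o(1)$, we must show that

$$
\inf_{\mathcal M_M}\Lambda\sim\frac2k\,e^{-2\beta k}.
$$

**Step 2: upper bound.** Fix $M$ with $2\beta k>1$, and consider

$$
m_\varepsilon:=dk^2+\frac{dk}\varepsilon\big(\chi_{(0,\varepsilon)}+\chi_{(1-\varepsilon,1)}\big)\in\mathcal M_M .
$$

Since $m_\varepsilon\ge dk^2$, we have $w\le1/(dk^2)$. Moreover $a(\varepsilon)=k+O(\varepsilon)$, and $a'=k^2-a^2$ on $(\varepsilon,1-\varepsilon)$. Hence $a=k+O(\varepsilon)$ on that interval, and the same holds for $b$. As $|\kappa'|=|b^2-a^2|\le N^2$, it follows that $\kappa\to2k$ uniformly on $[0,1]$ as $\varepsilon\to0$. Lemma 6.1(2) gives

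$$
\inf_{\mathcal M_M}\Lambda\le\frac2k\,e^{-2\beta k}.
$$

**Step 3: lower bound.** Let $M$ be large. We may restrict attention to those $m\in\mathcal M_M$ with $\Lambda(m)\le e^{-2\beta k}$. All error terms below are uniform in such $m$. Write $\ell=\ell_1+\ell_2$, where $\ell_1(y):=\int_0^y\psi_y$ and $\ell_2(y):=\int_y^1\psi_y$. Since $0\le a\le N$,

$$
\tfrac12\min\{y,1/N\}\le\ell_1(y)\le1,\qquad\ell_1'=1-a\ell_1.\tag{6.2}
$$

Lemma 6.1(1) at $y=1$ gives $e^{-\beta a(1)}/(2N)\le e^{-2\beta k}$, that is, $a(1)\ge2k-\beta^{-1}\ln(2N)$. By (6.1), $\int a^2\le k^2+\beta^{-1}\ln(2N)$. Hence

$$
\int a\le k+o(1).\tag{6.3}
$$

By (6.2), $1/\ell_1=a+(\ln\ell_1)'$, and so

$$
\int_{1/N}^1\frac1{\ell_1}\le k+\ln(2N)+o(1).
$$

Jensen's inequality on $(1/N,1)$, together with the lower bound in (6.2) on $(0,1/N)$, yields

$$
\int\ln\ell_1\ge-\ln k-o(1).\tag{6.4}
$$

By symmetry, (6.3) and (6.4) also hold for $b$ and $\ell_2$. Finally, take logarithms in Lemma 6.1(1), integrate in $y$, and use $\ell\ge2\sqrt{\ell_1\ell_2}$. This gives

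$$
\ln\Lambda(m)\ge\ln2+\frac12\int(\ln\ell_1+\ln\ell_2)-\beta\int(a+b)\ge\ln\frac2k-2\beta k-o(1),
$$

which matches Step 2. ∎
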